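\documentclass[12pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\op}{o_{\PP}}
\newcommand{\Op}{O_{\PP}}
\newcommand{\Hb}{\overline{H}}
\newcommand{\RV}{\mathcal{RV}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\toP}{\overset{\PP}{\rightarrow}}
\newcommand{\toD}{\overset{\mathcal{D}}{\rightarrow}}
\begin{document}

\begin{center}
{\Large\textbf{The tail empirical process for randomly right-censored data: a corrected Gaussian approximation with a short proof}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\noindent\textbf{Abstract}\medskip

\noindent Brahimi, Meraghni, Necir and Soltane (2018) stated a weighted Gaussian approximation for a tail empirical process built from censored heavy-tailed data. We show that, as printed, their theorem fails for every model it covers: each censored observation lying above all the uncensored ones adds a jump of size one to the process. We remove these jumps, correct the Gaussian and bias terms, and prove the resulting theorem under exactly the original hypotheses, for all weight exponents $\tau<1/2$ instead of $\tau<1/8$. The proof writes the process as a partial sum evaluated at the ordinary tail empirical function. It needs two short lemmas where the original argument has fourteen. The limit law of the corrected tail index estimator follows.

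\section{\textbf{Introduction}}

\noindent Let $(X_j)_{j\ge1}$ and $(Y_j)_{j\ge1}$ be two independent sequences of iid non-negative random variables on $(\Omega,\mathcal A,\PP)$, with continuous distribution functions $F$ and $G$. The data are $Z_j:=\min(X_j,Y_j)$ and $\delta_j:=\one\{X_j\le Y_j\}$, $1\le j\le n$. We write $Z_{1:n}<\dots<Z_{n:n}$ for the order statistics and $\delta_{[i:n]}$ for the indicator attached to $Z_{i:n}$. Let $H$ be the distribution function of $Z_1$, and put
\[
\Hb(z):=\PP(Z_1>z),\qquad \Hb^{(j)}(z):=\PP(Z_1>z,\ \delta_1=j),\quad j=0,1.
\]
Their empirical versions are $\Hb_n$ and $\Hb_n^{(j)}$. Throughout, the tails of $F$ and $G$ are regularly varying and $k=k_n$ is an intermediate sequence of integers:
\begin{equation}\label{first}
1-F\in\RV_{(-1/\gamma_1)},\qquad 1-G\in\RV_{(-1/\gamma_2)},\qquad k\to\infty,\qquad k/n\to0,
\end{equation}
with $\gamma_1,\gamma_2>0$. Then $\Hb\in\RV_{(-1/\gamma)}$, where $1/\gamma:=1/\gamma_1+1/\gamma_2$. Set $p:=\gamma/\gamma_1\in(0,1)$ and $q:=1-p$. Given $Z_1>z$, the pair $(X_1/z,Y_1/z)$ converges in law, as $z\to\infty$, to a pair of independent Pareto variables, of which the first is the smaller with probability $p$. This gives a known fact (Brahimi et al., 2015):
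\begin{equation}\label{pi}
\pi(z):=\Hb^{(1)}(z)/\Hb(z)\to p.
\end{equation}
The second-order condition $f\in2\RV_{(-1/\gamma,\nu)}(A)$ means that, for all $x>0$,
\[
\lim_{t\to\infty}\frac{f(tx)/f(t)-x^{-1/\gamma}}{A(t)}=x^{-1/\gamma}g_\nu(x),\qquad g_\nu(x):=\frac{x^{\nu/\gamma}-1}{\nu\gamma}.
\]
Here $\nu\le0$, and $A$ tends to zero and is eventually of constant sign. We take $g_0(x):=\gamma^{-2}\log x$, by continuity. The choice $\log x$ would only rescale $A$.

Einmahl et al.\ (2008) estimated $\gamma_1$ by dividing Hill's estimator by the proportion of uncensored values among the $k$ largest observations. Worms and Worms (2014) used Kaplan--Meier weights instead. At the level of processes, Bladt and {\O}hlenschl{\ae}ger (2024) proved unweighted functional limit theorems for the tail sub-distribution functions and the extreme Kaplan--Meier estimator. Necir et al.\ (2026) gave a weighted approximation, for all $0<p<1$, of a powered and truncated Nelson--Aalen process. Our subject is a different process, due to Brahimi, Meraghni, Necir and Soltane (2018), henceforth BMNS. We know of no other proof of their main theorem and of no earlier correction to it.

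\subsection{Correcting the process and the estimator of $\gamma_1$}

Let $S_i:=\sum_{j=1}^i\delta_{[n-j+1:n]}$ and $h:=\inf\{z:H(z)\ge1-k/n\}$, so that $\Hb(h)=k/n$. For $x\ge1$, BMNS consider
\begin{equation}\label{Delta}
\Delta_n(x):=\frac1k\sum_{i=1}^{k-1}\frac{i\,\one\{Z_{n-i:n}>xZ_{n-k:n}\}}{S_i+i/k},\qquad
r_n(x):=\frac nk\int_{hx}^\infty\frac{dH(z)}{\pi(z)+1/k},
\end{equation}
together with
\[
D_n(x):=\sqrt k\,\bigl(\Delta_n(x)-p^{-1}x^{-1/\gamma}\bigr),\qquad
\widehat\gamma_1:=\int_1^\infty x^{-1}\Delta_n(x)\,dx.
\]
The sum in \eqref{Delta} is their integral (1.8) written out. The point $Z_{n:n}$, where their integrand is $0/0$, is omitted, as in their formula (1.7) for $\widehat\gamma_1$.

The Gaussian term in the first assertion of their Theorem 2.1 is $\Op(k^{-1/2})$ at $x=1$. That assertion therefore implies $\Delta_n(1)-r_n(1)\toP0$, \emph{which is false}. Take $F=G$ and $k\ge4$. By symmetry, the $\delta_j$ are fair coin tosses independent of the $Z_j$, so $r_n(1)=(1/2+1/k)^{-1}<2$. With probability $1/8$ we have $S_1=S_2=S_3=0$, and then $\Delta_n(1)\ge3$. Their proof breaks down in their Lemma 7.6, which treats $\Hb_n/\Hb_n^{(1)}$ as bounded in probability, although the denominator vanishes above the largest uncensored observation.

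So the printed statement cannot be proved, and we prove a corrected one. The terms of \eqref{Delta} with $S_i=0$ add up to
\[
K_n(x):=\sum_{i=1}^{k-1}\one\{S_i=0,\ Z_{n-i:n}>xZ_{n-k:n}\}.
\]
We delete these terms and no others:
\[
\widetilde\Delta_n:=\Delta_n-K_n,\qquad \widetilde D_n:=D_n-\sqrt k\,K_n,\qquad
\widetilde\gamma_1:=\int_1^\infty x^{-1}\widetilde\Delta_n(x)\,dx.
\]
Whenever the largest observation is uncensored, these coincide with $\Delta_n$, $D_n$ and $\widehat\gamma_1$.

Section 2 states the results and compares them with those of BMNS. The proofs are in Section 3, and Section 4 comments on the method. The two lemmas, and the facts on regular variation that we quote, are in the Appendix.

\section{\textbf{Main results}}

\noindent For a Brownian bridge $B_n$, put $B_n^*(s):=B_n(ps)-B_n(1-qs)$ and
\[
\mathcal L_n(w):=B_n^*\Bigl(\frac knw\Bigr)-wB_n^*\Bigl(\frac kn\Bigr)
+\int_0^w\Bigl\{B_n^*\Bigl(\frac kns\Bigr)-p^{-1}B_n\Bigl(p\frac kns\Bigr)\Bigr\}\frac{ds}s,\qquad 0<w\le1.
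\]
Set also $A_2:=\pi-p$ and $m_\nu(x):=(g_\nu(x)+1/\gamma)/(1-\nu)$.

\begin{theorem}\label{T1}
Under \eqref{first}, Brownian bridges $B_n$ can be defined on $(\Omega,\mathcal A,\PP)$ so that, for every $0\le\tau<1/2$,
\begin{equation}\label{C1}
\sup_{x\ge1}x^{\tau/\gamma}\Bigl|\widetilde\Delta_n(x)-r_n(x)-k^{-1/2}p^{-1}\sqrt{\frac nk}\,\mathcal L_n(x^{-1/\gamma})\Bigr|\toP0.
\end{equation}
Suppose moreover that
\begin{equation}\label{second}
\begin{gathered}
\Hb\in2\RV_{(-1/\gamma,\nu)}(A),\qquad \Hb^{(1)}\in2\RV_{(-1/\gamma,\nu_1)}(A_1),\\
\sqrt k\,\bigl(|A(h)|+|A_1(h)|+|A_2(h)|\bigr)=O(1).
\end{gathered}
\end{equation}
Then, for every $0\le\tau<1/2$,
\begin{equation}\label{C2}
\sup_{x\ge1}x^{\tau/\gamma}\Bigl|\widetilde D_n(x)-p^{-1}\sqrt{\frac nk}\,\mathcal L_n(x^{-1/\gamma})-\mathcal R_n(x)\Bigr|\toP0,
\end{equation}
where
\[
\mathcal R_n(x):=p^{-1}x^{-1/\gamma}\sqrt k\,\bigl\{(g_\nu(x)+m_\nu(x))A(h)-m_{\nu_1}(x)A_1(h)-p^{-1}A_2(h)\bigr\}.
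\]
\end{theorem}

\noindent As in BMNS, \eqref{C1} is not multiplied by $\sqrt k$. It is a weighted law of large numbers, and the Gaussian approximation proper is \eqref{C2}.

\begin{theorem}\label{T2}
Under \eqref{first}, $\widetilde\gamma_1\toP\gamma_1$. If \eqref{second} holds too, then
\[
\sqrt k\,(\widetilde\gamma_1-\gamma_1)-p^{-1}\mu_n\toD\mathcal N\bigl(0,(6-5p)\gamma_1^2/p\bigr),
\]
where
\[
\mu_n:=\sqrt k\,\Bigl\{\frac{3-2\nu}{(1-\nu)^2}A(h)-\frac{2-\nu_1}{(1-\nu_1)^2}A_1(h)-\gamma_1A_2(h)\Bigr\}.
\]
\end{theorem}

\noindent The next result shows that $K_n$ must be removed in every model, not only when $F=G$.

\begin{proposition}\label{P}
Under \eqref{first}, $\Delta_n(1)-r_n(1)\toD T$, where $\PP(T=m)=pq^m$ for $m=0,1,\dots$ Moreover, $\PP(|\widehat\gamma_1-\gamma_1|>\epsilon)\to q$ for every $\epsilon>0$, so $\widehat\gamma_1$ is inconsistent.
\end{proposition}

\begin{remark}
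The Gaussian term also had to be corrected. BMNS have $p^{-1}wB_n^*(k/n)$ in place of $wB_n^*(k/n)$, and the opposite sign before the integral. By \eqref{cov} below, the sign does not affect the limit law, but the factor does. The variance of $\sqrt{n/k}\,\mathcal L_n(1)$ tends to $2q/p$ for our process and to $2q/p+q^2/p^2$ for theirs. Hence \eqref{C2} fails with their process, whichever bridges are used. Their variance factor $9-8p$ for the estimator becomes $6-5p$.
\end{remark}

\begin{remark}
The bias of BMNS lacks the factor $p^{-1}$ before $A_2(h)$ and, when $\nu=\nu_1$, the term $m_\nu(x)A(h)$. The difference need not vanish. Take $1-F(x)=x^{-1}$ and $1-G(x)=(x^{-1}+x^{-2})/2$ for $x\ge1$, and $k=\lfloor\sqrt n\rfloor$. Then $\gamma=p=1/2$, $\nu=\nu_1=-1/2$, $A(t)\sim-1/(4t)$, $A_1(t)\sim A_2(t)\sim-1/(6t)$ and $\sqrt k/h\to\sqrt2$. So $\mathcal R_n(1)\to4\sqrt2/9$, whereas their formula gives $7\sqrt2/9$.
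\end{remark}

\section{\textbf{Proofs}}

\subsection{Preliminaries}

Put $w:=x^{-1/\gamma}$, so that the weight $x^{\tau/\gamma}$ is $w^{-\tau}$. For random functions on a subset of $[0,2]$, the symbols $\op(s^a)$ and $\Op(s^a)$ are meant uniformly in $s$. We write
\[
f_n\approx g_n\quad\text{if}\quad f_n(s)-g_n(s)=\op(s^\tau)\ \text{ for every }0<\tau<1/2.
\]
On the grid $\{1/k,\dots,1\}$, it suffices that $f_n-g_n=\op(k^{-\tau})$ for every such $\tau$.

Call a sequence $g_n$ \emph{regular} if $g_n(0)=0$ and, for every $0<\eta<1/2$, its $\eta$-H\"older constant is $\Op(1)$. Then $g_n(s)=\Op(s^\eta)$, and $\int_0^sg_n(t)\,dt/t$ is regular too, because $|s^\eta-t^\eta|\le|s-t|^\eta$. All random changes of argument are handled by the following rule.

\medskip\noindent\textbf{Substitution rule.} \emph{Let $f_n\approx g_n$, with $g_n$ regular, and let $0<c\le1$. Suppose that $t_n(s)=cs+\op(s^\theta)$ for every $0<\theta<1$, and that $t_n$ takes its values in the domain of $f_n$ with probability tending to one. Then $f_n(t_n(s))\approx g_n(cs)$.}

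\medskip\noindent Indeed, the difference is at most $\op(1)\,t_n(s)^\eta+\Op(1)\,|t_n(s)-cs|^\eta=\op(s^{\eta\theta})$, and $\eta\theta$ can be any number in $(0,1/2)$.

We use two families of levels $z=z_n(s)$:
\[
\text{(I)}\quad z=s^{-\gamma}Z_{n-k:n},\ \ 0<s\le1;\qquad\qquad
\text{(II)}\quad z=Z_{n-i:n},\ \ s=i/k,\ \ 1\le i\le k.
\]
To a level $z$ we attach the four quantities
\[
v:=(z/h)^{-1/\gamma},\qquad u:=\frac nk\Hb(z),\qquad e:=\frac nk\Hb_n(z),\qquad e^{(1)}:=\frac nk\Hb_n^{(1)}(z).
\]
In family (I), $v(s)=sv(1)$ and $e(1)=1$. In family (II), $e=s$ and $e^{(1)}=S_i/k$. Lemmas \ref{L1} and \ref{L2} show that under \eqref{first}, in both families,
\begin{equation}\label{scales}
v,\ u\text{ and }e\text{ are all }s+\op(s^\theta),\quad\text{for every }0<\theta<1,
\end{equation}
and, for suitable bridges,
\begin{equation}\label{gauss}
\sqrt k\,(e-u)\approx W_n(s),\qquad \sqrt k\,\bigl(e^{(1)}-\pi(z)u\bigr)\approx W_n^{(1)}(s),
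\end{equation}
where $W_n(s):=\sqrt{n/k}\,B_n^*(ks/n)$ and $W_n^{(1)}(s):=\sqrt{n/k}\,B_n(pks/n)$ are regular.

\subsection{Proof of Theorem \ref{T1}}

Let $a_i:=\one\{S_i>0\}\,i/(S_i+i/k)$. We need only two properties of these weights:
\begin{equation}\label{weights}
0\le a_i\le i,\qquad\text{and}\qquad |a_i-i/S_i|\le4/(p^2i)\ \text{ if }S_i\ge pi/2.
\end{equation}
Since $Z_{n-i:n}>z$ if and only if $i<n\Hb_n(z)$, we have the exact identity
\begin{equation}\label{comp}
\widetilde\Delta_n(x)=\Psi_n(E_n(w)),\qquad
\Psi_n(s):=\frac1k\sum_{1\le i<ks}a_i,\quad E_n(w):=\frac nk\Hb_n(w^{-\gamma}Z_{n-k:n}).
\end{equation}
The function $E_n$ is the $e$ of family (I). It takes values in $\{0,1/k,\dots,1\}$ and $\Psi_n(0)=0$, so we only need to study $\Psi_n$ on the grid.

\subsubsection{Proof of \eqref{C1}}

Take family (II) in \eqref{gauss} and subtract $\pi(z)$ times the first relation from the second. This eliminates $u$ and gives
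\[
S_i/i-\pi(Z_{n-i:n})=\Op(k^{-1/2}s^{-3/5}),
\]
which is $\Op(k^{-1/20})$ for $i\ge k^{1/4}$. Since $Z_{n-k:n}\toP\infty$, \eqref{pi} and \eqref{weights} show that $a_i\toP1/p$ uniformly over $k^{1/4}\le i\le k$. The smaller indices contribute $O(k^{-1/2})$ to $\Psi_n$, as $a_i\le i$. Thus $\Psi_n(s)=s/p+\op(s)+O(k^{-1/2})\approx s/p$, and the substitution rule yields
\begin{equation}\label{lln}
\widetilde\Delta_n(x)\approx w/p.
\end{equation}
By \eqref{pi} and Proposition \ref{RV}(i), $r_n(x)=(p^{-1}+o(1))\Hb(hx)/\Hb(h)\approx w/p$ as well. Finally, $\sqrt{n/k}\,\mathcal L_n$ is regular, so $k^{-1/2}\sqrt{n/k}\,\mathcal L_n\approx0$. This proves \eqref{C1}.

\subsubsection{Gaussian approximations to $E_n$ and $S_i$}

Assume now \eqref{second}. Let $\varphi_\nu(s):=sg_\nu(s^{-\gamma})$, which is $(s^{1-\nu}-s)/(\nu\gamma)$ for $\nu<0$ and $-\gamma^{-1}s\log s$ for $\nu=0$. The sequences
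\begin{align*}
M_n(s)&:=W_n(s)+\sqrt k\,A(h)\varphi_\nu(s),\\
M_n^{(1)}(s)&:=W_n^{(1)}(s)+\sqrt k\,\bigl\{pA_1(h)\varphi_{\nu_1}(s)+A_2(h)s\bigr\}
\end{align*}
and $N_n:=M_n-p^{-1}M_n^{(1)}$ are regular. We have $u=\Hb(z)/\Hb(h)$ and $\pi(z)u=(p+A_2(h))\Hb^{(1)}(z)/\Hb^{(1)}(h)$. So Proposition \ref{RV}(ii) gives, uniformly over $0<v\le2$,
\begin{align*}
\sqrt k\,(u-v)&=\sqrt k\,A(h)\varphi_\nu(v)+o(v^{1/2}),\\
\sqrt k\,(\pi(z)u-pv)&=\sqrt k\,\bigl\{pA_1(h)\varphi_{\nu_1}(v)+A_2(h)v\bigr\}+o(v^{1/2}).
\end{align*}
By \eqref{scales} and the substitution rule, we may replace $v$ by $s$ on the right. Adding \eqref{gauss}, we get, in both families,
\begin{equation}\label{key}
\sqrt k\,(e-v)\approx M_n(s),\qquad \sqrt k\,\bigl(e^{(1)}-pv\bigr)\approx M_n^{(1)}(s).
\end{equation}
Now we eliminate $v$. In family (I), take the first relation at $s=w$ and subtract $w$ times the same relation at $s=1$:
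\begin{equation}\label{En}
\sqrt k\,(E_n(w)-w)\approx M_n(w)-wM_n(1).
\end{equation}
In family (II), subtract $p$ times the first relation from the second. With $d_i:=S_i/i-p$ and $s=i/k$,
\begin{equation}\label{di}
i\,d_i/\sqrt k\approx-pN_n(s).
\end{equation}

\subsubsection{Gaussian approximation to $\Psi_n$}

Fix $0<\epsilon<1/2$. By \eqref{di}, $id_i/\sqrt k=\Op(s^{1/2-\epsilon})$, so $id_i^2=\Op(s^{-2\epsilon})$ and
\[
C_n:=1+\max_{i\le k}id_i^2=\Op(k^{2\epsilon}).
\]
Consider the linearization error $\rho_i:=a_i-p^{-1}+p^{-2}d_i$. If $|d_i|\le p/2$, then \eqref{weights} gives $\rho_i=O(d_i^2+1/i)=O(C_n/i)$. If $|d_i|>p/2$, then $i\le4C_n/p^2$ and $\rho_i=O(i)$. The implied constants depend on $p$ only. Hence
\begin{equation}\label{lin}
\sum_{i\le k}|\rho_i|=O(C_n\log k+C_n^2)=\Op(k^{4\epsilon}).
\end{equation}
We claim that, on the grid,
\begin{equation}\label{Psi}
\sqrt k\,\Bigl(\Psi_n(s)-\frac sp\Bigr)\approx-\frac1{p^2\sqrt k}\sum_{i<ks}d_i
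\approx\frac1p\sum_{i<ks}\frac{N_n(i/k)}i\approx\frac1p\int_0^sN_n(t)\frac{dt}t.
\end{equation}
The error in the first step is $\Op(k^{4\epsilon-1/2})$ by \eqref{lin}, and $\epsilon$ is arbitrary. The second step follows from \eqref{di} and $\sum_{i<ks}i^{-1}(i/k)^\tau\le s^\tau/\tau$. For the third, regularity gives, for each $0<\eta<1/2$ and uniformly in $i$,
\[
\frac{N_n(i/k)}i-\int_{i/k}^{(i+1)/k}N_n(t)\frac{dt}t
=\Op\Bigl(\frac{(i/k)^\eta}{i^2}+\frac{k^{-\eta}}i\Bigr)=\Op\Bigl(\frac{k^{-\eta}}i\Bigr),
\]
while the integral over $(0,1/k)$ is $\Op(k^{-\eta})$. The total error is $\Op(k^{-\eta}\log k)$, and \eqref{Psi} follows.

\subsubsection{Proof of \eqref{C2}}

By \eqref{comp},
\[
\widetilde D_n(x)=p^{-1}\sqrt k\,(E_n(w)-w)+\sqrt k\,\bigl(\Psi_n(E_n(w))-p^{-1}E_n(w)\bigr).
\]
Apply \eqref{En} to the first term, and \eqref{Psi} with the substitution rule to the second:
\[
\widetilde D_n(x)\approx p^{-1}\Bigl\{M_n(w)-wM_n(1)+\int_0^wN_n(s)\frac{ds}s\Bigr\}.
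\]
The random part of the right-hand side is $p^{-1}\sqrt{n/k}\,\mathcal L_n(w)$. Its deterministic part is $\mathcal R_n(x)$, because $\varphi_\nu(w)=wg_\nu(x)$, $\varphi_\nu(1)=0$ and $\int_0^w\varphi_\nu(s)\,ds/s=wm_\nu(x)$. \qed

\subsection{Proof of Theorem \ref{T2}}

The measure $dx/x$ corresponds to $\gamma\,dw/w$, against which an error $\op(w^\tau)$ with $\tau>0$ integrates to $\op(1)$. So \eqref{lln} gives $\widetilde\gamma_1\toP\gamma/p=\gamma_1$. Next, $\int_0^1g_\nu(w^{-\gamma})\,dw=1/(\gamma(1-\nu))$, whence $\int_1^\infty\mathcal R_n(x)\,dx/x=p^{-1}\mu_n$. Put $Q_n:=W_n-p^{-1}W_n^{(1)}$. Integrating \eqref{C2} gives
\[
\sqrt k\,(\widetilde\gamma_1-\gamma_1)-\frac{\mu_n}p
=\gamma_1\Bigl\{\int_0^1W_n(s)\frac{ds}s-W_n(1)-\int_0^1Q_n(s)\log s\,\frac{ds}s\Bigr\}+\op(1).
\]
The term in braces is centred Gaussian. From the covariance of $B_n$, up to errors $O(stk/n)$,
\begin{equation}\label{cov}
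\mathbf E\,W_n(s)W_n(t)=s\wedge t,\qquad \mathbf E\,Q_n(s)Q_n(t)=\frac qp\,(s\wedge t),\qquad \mathbf E\,W_n(s)Q_n(t)=0.
\end{equation}
These are the covariances of two independent Wiener processes, the second scaled by $\sqrt{q/p}$. Writing the corresponding functionals as Wiener integrals, we find the limiting variance
\[
\int_0^1(1+\log s)^2ds+\frac qp\int_0^1\frac{(\log s)^4}4\,ds=1+\frac{6q}p=\frac{6-5p}p
\]
for the term in braces. \qed

\subsection{Proof of Proposition \ref{P}}

For $m<k-1$, we have $K_n(1)=m$ exactly when the largest uncensored observation is $Z_{n-m:n}$. Hence
\[
\PP(K_n(1)=m)=n\binom{n-1}m\int_0^\infty\Hb^{(0)}(z)^mH(z)^{n-1-m}\,d\bigl(-\Hb^{(1)}\bigr)(z).
\]
Substitute $y=n\Hb^{(1)}(z)$. For fixed $y$, \eqref{pi} gives $n\Hb^{(0)}(z)\to qy/p$ and $n\Hb(z)\to y/p$. By Fatou's lemma,
\[
\liminf_{n\to\infty}\PP(K_n(1)=m)\ge\int_0^\infty\frac{(qy/p)^m}{m!}\exp(-y/p)\,dy=pq^m.
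\]
These bounds sum to one, so $K_n(1)\toD T$. The first assertion now follows from \eqref{C1}.

If $K_n(1)=0$, then $\widehat\gamma_1=\widetilde\gamma_1$, which is consistent. Otherwise $\widehat\gamma_1\ge\log(Z_{n-1:n}/Z_{n-k:n})$. This bound tends to infinity in probability, since $v(1/k)\toP0$ and $v(1)\toP1$ in family (II). As $\PP(K_n(1)>0)\to q$, the second assertion follows. \qed

\section{\textbf{Concluding notes}}

\noindent BMNS expand a ratio of empirical tails inside an integral against $dH_n$, and must then control sixteen remainder terms. Indexing by rank, as in \eqref{comp}, makes the integrator deterministic. The nonlinearity of the weights is then confined to the single bound \eqref{lin}. The random threshold needs no limit theorem of its own, because it cancels in \eqref{En} and \eqref{di}. The idea of treating the $Z_j$ and their indicators separately goes back to Einmahl et al.\ (2008), and \eqref{En} is the classical approximation for complete data (see de Haan and Ferreira, 2006, Section 5.1).

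The weights entered the proofs only through \eqref{weights}. Theorems \ref{T1} and \ref{T2} therefore also hold, with no term deleted, if the denominator $S_i+i/k$ in \eqref{Delta} is replaced by $S_i+1$.

\section{\textbf{Appendix}}

\noindent We quote the inequalities of Potter and Drees in the following form.

\begin{proposition}\label{RV}
Let $f\in\RV_{(-1/\gamma)}$ and $f_t(v):=f(tv^{-\gamma})/f(t)$. As $t\to\infty$, uniformly over $0<v\le2$:
\begin{itemize}
\item[(i)] $f_t(v)=v+o(v^\theta)$ and $v=O(f_t(v)^\theta)$, for every $0<\theta<1$;
\item[(ii)] if $f\in2\RV_{(-1/\gamma,\nu)}(A)$, then $f_t(v)=v+A(t)\{\varphi_\nu(v)+o(v^{1/2})\}$.
\end{itemize}
\end{proposition}

\noindent Part (i) follows from Propositions B.1.9 and B.1.10 of de Haan and Ferreira (2006). Part (ii) is their Theorem B.2.18 applied to $\pm t^{1/\gamma}f(t)$. That theorem uses some $A_0\sim A$, which may be replaced by $A$ because $\varphi_\nu(v)=O(v^{1/2})$.

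\begin{lemma}\label{L1}
Under \eqref{first}, relation \eqref{scales} holds in both families.
\end{lemma}

\begin{proof}
The variables $V_i:=\Hb(Z_{n-i+1:n})$ are uniform order statistics. They are jointly distributed as $\Gamma_i/\Gamma_{n+1}$, where the $\Gamma_i$ are partial sums of iid standard exponential variables. By the strong law of large numbers,
\[
\max_{i\le n}\Bigl(\frac{nV_i}i+\frac i{nV_i}\Bigr)=\Op(1),\qquad \max_{i\le k+1}|nV_i-i|=\op(k).
\]
In particular $\Hb(Z_{n-k:n})/\Hb(h)=nV_{k+1}/k\toP1$. Since $\Hb$ is monotone and regularly varying with negative index, $Z_{n-k:n}/h\toP1$.

For $z\ge Z_{n-k:n}$ and $i=ke$ we have $V_i\le\Hb(z)\le V_{i+1}$, with $V_0:=0$. So, uniformly over such $z$,
\[
u-e=\op(1),\qquad e=\Op(u),\qquad u=\Op(e+1/k).
\]
By Proposition \ref{RV}(i), also $u-v=\op(1)$, $u=\Op(v^\theta)$ and $v=\Op(u^\theta)$.

Now $v=s(1+\op(1))$ in family (I), and $e=s\ge1/k$ in family (II). In either case it follows that each of $v-s$, $u-s$ and $e-s$ is both $\op(1)$ and $\Op(s^{\theta'})$, for every $0<\theta'<1$. A weighted geometric mean of these two bounds gives $\op(s^\theta)$ for $\theta<\theta'$.
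\end{proof}

\begin{lemma}\label{L2}
Under \eqref{first}, there are Brownian bridges $B_n$ on $(\Omega,\mathcal A,\PP)$ such that \eqref{gauss} holds in both families. The sequences $W_n$ and $W_n^{(1)}$ are regular.
\end{lemma}

\begin{proof}
The variables
\[
\xi_j:=\delta_j\Hb^{(1)}(Z_j)+(1-\delta_j)\bigl(1-\Hb^{(0)}(Z_j)\bigr)
\]
are iid uniform on $(0,1)$. This is the coding of Einmahl and Koning (1992), with the uncensored block reversed. The reversal sends the two tails to the two ends of $(0,1)$, so we do not need the approximation of increments used by BMNS (on which see Necir, 2026).

Let $\alpha_n$ be the uniform empirical process of $\xi_1,\dots,\xi_n$. By Corollary 2.1 of Cs\"org\H{o} et al.\ (1986), it can be coupled with a Brownian bridge $B_n$ so that, for all $\lambda>0$ and $0\le\zeta<1/4$,
\begin{equation}\label{cchm}
\sup_{\lambda/n\le t\le1-\lambda/n}\frac{n^\zeta|\alpha_n(t)-B_n(t)|}{(t(1-t))^{1/2-\zeta}}=\Op(1).
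\end{equation}
To realize the coupling on $\Omega$, draw $B_n$ from its conditional law given $\alpha_n$, using the independent uniform variable $F(X_{n+1})$.

For $0\le t\le2$ and large $n$, put
\[
\alpha_n^{(1)}(t):=\sqrt{n/k}\,\alpha_n(kt/n),\qquad \alpha_n^{(0)}(t):=-\sqrt{n/k}\,\alpha_n(1-kt/n),
\]
and define $\beta_n^{(1)}$ and $\beta_n^{(0)}$ from $B_n$ in the same way. By Brownian scaling, each $\beta_n^{(j)}$ is distributed as a Wiener process plus a linear function with slope $\Op(\sqrt{k/n})$. It is therefore regular. So are $W_n^{(1)}(s)=\beta_n^{(1)}(ps)$ and $W_n(s)=\beta_n^{(1)}(ps)+\beta_n^{(0)}(qs)$.

We check that $\alpha_n^{(j)}\approx\beta_n^{(j)}$. Fix $1/4<\tau<\eta<1/2$ and $0<\lambda<1$. For $t\ge\lambda/k$, \eqref{cchm} with $\zeta=1/2-\eta$ bounds the difference by $\Op(k^{-\zeta})t^\eta=\op(t^\tau)$. Outside an event of probability at most $2\lambda$, no $\xi_j$ lies within $\lambda/n$ of $0$ or $1$. For $t<\lambda/k$ we then have $|\alpha_n^{(j)}(t)|=\sqrt k\,t\le t^{1/2}$, so the difference is $\Op(t^\eta)=\Op(k^{\tau-\eta})t^\tau$. Letting $\lambda\downarrow0$ proves the claim. It extends to the left limits of $\alpha_n^{(j)}$, since $\beta_n^{(j)}$ is continuous.

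Almost surely, for all $z$, $n\Hb_n^{(1)}(z)$ counts the $\xi_j<\Hb^{(1)}(z)$ and $n\Hb_n^{(0)}(z)$ counts the $\xi_j>1-\Hb^{(0)}(z)$. With $t_1:=\pi(z)u$ and $t_0:=(1-\pi(z))u$, this says that
\[
\sqrt k\,\bigl(e^{(1)}-\pi(z)u\bigr)=\alpha_n^{(1)}(t_1-),\qquad
\sqrt k\,(e-u)=\alpha_n^{(1)}(t_1-)+\alpha_n^{(0)}(t_0).
\]
By \eqref{pi} and Lemma \ref{L1}, $t_1=ps+\op(s^\theta)$ and $t_0=qs+\op(s^\theta)$ for every $0<\theta<1$. The substitution rule gives \eqref{gauss}.
\end{proof}

\section*{\textbf{References}}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Bladt, M. and {\O}hlenschl{\ae}ger, C. (2024). Censored and extreme losses: functional convergence and applications to tail goodness-of-fit. arXiv:2408.05862.

Brahimi, B., Meraghni, D. and Necir, A. (2015). Gaussian approximation to the extreme value index estimator of a heavy-tailed distribution under random censoring. \emph{Math. Methods Statist.} \textbf{24}, 266--279.

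Brahimi, B., Meraghni, D., Necir, A. and Soltane, L. (2018). Tail empirical process and weighted extreme value index estimator for randomly right-censored data. arXiv:1801.00572.

Cs\"org\H{o}, M., Cs\"org\H{o}, S., Horv\'ath, L. and Mason, D.M. (1986). Weighted empirical and quantile processes. \emph{Ann. Probab.} \textbf{14}, 31--85.

Einmahl, J.H.J., Fils-Villetard, A. and Guillou, A. (2008). Statistics of extremes under random censoring. \emph{Bernoulli} \textbf{14}, 207--227.

Einmahl, J.H.J. and Koning, A.J. (1992). Limit theorems for a general weighted process under random censoring. \emph{Canad. J. Statist.} \textbf{20}, 77--89.

de Haan, L. and Ferreira, A. (2006). \emph{Extreme Value Theory: An Introduction}. Springer.

Necir, A. (2026). Weighted Gaussian approximations for increments of the uniform empirical and quantile processes: fixed-endpoint extensions to the finite-count scale. arXiv:2606.28222.

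Necir, A., Guesmia, N.E. and Meraghni, D. (2026). Weighted and truncated tail index estimation under random censoring: a unified full-range framework. arXiv:2605.13650.

Worms, J. and Worms, R. (2014). New estimators of the extreme value index under random right censoring, for heavy-tailed distributions. \emph{Extremes} \textbf{17}, 337--358.
\par}

\end{document}
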